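\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\snorm}[1]{\lVert#1\rVert_{\star}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Square-Root Law for the Round Complexity of\\ Byzantine Fault Tolerant Distributed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server wants to learn a noiseless linear model from gradients reported by $n$ agents, of whom up to $f$ are Byzantine faulty. The data of any $n-2f$ honest agents determine the model, with condition number $\kappa$. Gupta and Vaidya showed that filtered gradient descent succeeds when $f/n<1/(2+\kappa)$, although the model is identifiable for every $f<n/2$. We determine the price of going beyond their threshold. Let $\beta=\kappa f/n$. A deterministic algorithm reaches accuracy $\epsilon$ in $\mathrm{poly}(n,\kappa)\exp(\widetilde O(\sqrt\beta))\log(1/\epsilon)$ rounds, for every $f<n/2$ and in every dimension. Conversely, for $\sqrt\beta\le f\le n/3$, every randomized algorithm needs $\exp(\widetilde\Omega(\sqrt\beta))$ rounds in high dimension. The lower bound is unconditional. It holds even if the faulty agents only alter their responses before the execution begins. In particular, with polynomially many rounds, the tolerance of norm filtering can be improved by a factor $(\log n)^{2+o(1)}$ and no more.
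\end{abstract}

\section{Introduction}
We study the regression problem of Gupta and Vaidya~\cite{GV19}. Each of $n$ agents holds a data matrix $X_i\in\R^{n_i\times d}$ and responses $Y_i\in\R^{n_i}$. Honest agents satisfy $Y_i=X_iw^*$ for a common unknown $w^*$, and at most $f$ agents are Byzantine faulty. The data follow no assumed distribution and stay with the agents. A server must find $w^*$ by asking for gradients of the local squared errors.

Identifying $w^*$ requires that the data of any $n-2f$ honest agents determine it. This redundancy is also sufficient if the agents hand over their entire cost functions~\cite{GV20}. The gradient method of~\cite{GV19} asks for more: it needs $f/n<1/(2+\kappa)$, where $\kappa$ is the condition number associated with the redundancy. For ill-conditioned data this is far from $f<n/2$.

Can a better gradient-based algorithm close this gap? Linear regression gives some reason for hope. Honest gradients are affine in the parameter, so the server can check reports against one another and combine everything it has seen. We show that the gap can be closed with a number of rounds independent of $d$, but that this number is necessarily exponential in roughly $\sqrt{\kappa f/n}$.

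\section{Summary of Contributions}
Write $\beta=\kappa f/n$. The guarantees in~\cite{GV19} under this redundancy all require $\beta<1$.
\begin{enumerate}
\item For every $f<n/2$, there is a deterministic algorithm that halves the error, in a fixed norm, every $\mathrm{poly}(n,\kappa)\exp(O(\sqrt{1+\beta}\log^2(2+\beta)))$ rounds (Theorem~\ref{thm:upper}).
\item For $\sqrt\beta\le f\le n/3$, constant accuracy requires $\min\{d^{\Omega(1)},\exp(\sqrt\beta/\log^{O(1)}\beta)\}$ rounds (Theorem~\ref{thm:lower}). The server may use randomness, unlimited memory and unlimited computation. This is our main result.
\item Consequently, the largest faulty fraction that polynomially many rounds can tolerate in this range is $(\log n)^{2+o(1)}/\kappa$ (Corollary~\ref{cor}).
\end{enumerate}
Both bounds count rounds of gradient queries. We do not claim that the algorithm is computationally efficient.

\section{Related Work}
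Three lines of work are closest to ours. We discuss them in turn, and then credit the techniques we borrow.

\subsection{Byzantine fault tolerant distributed optimization}
Besides norm filtering, \cite{GV19} proposes norm-cap filtering and states for it the threshold $1/(2+\kappa-1/\kappa)$. Necessity and sufficiency of $2f$-redundancy are established in~\cite{GV20}, and an approximate version in~\cite{LGV21}. The general algorithms in those papers collect whole cost functions. Their gradient methods need extra conditions, a trade-off pointed out in~\cite{GV20}. The recent comparison in~\cite{GDH26} lists worst-case tolerated fractions of order $1/\kappa$ for robust gradient descent, and smaller ones for accelerated methods.

Allouah et al.~\cite{All23} prove a breakdown point below $1/2$ under a gradient dissimilarity assumption. There the obstruction is that the honest objective cannot be identified. In our instances it can be, and only the number of rounds is at issue.

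\subsection{Regression with adversarial corruptions}
Fast algorithms for centralized robust regression also require the product of the corruption rate and the condition number to be small~\cite{JLST21}. Adil et al.~\cite{ABCS26} ask whether that restriction is inherent, and give evidence from low-degree polynomial tests for Gaussian samples. Secure state reconstruction is NP-hard in general~\cite{MMST22}. These results concern computation on fully visible data and do not bound the number of gradient rounds.

\subsection{Query complexity of linear systems}
Without faults, about $\sqrt\kappa$ gradient queries are necessary and sufficient for a positive definite system in high dimension, up to logarithmic factors; see~\cite{BHSW20,DEM26} and their references. We know of no earlier lower bound for Byzantine linear regression that is superpolynomial in $n$ and $\kappa$.

\subsection{Borrowed techniques}
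Our algorithm combines the Chebyshev recurrence with the reduced-basis idea of approximating many linear systems in one subspace~\cite{CD15}. It uses the second-moment bound on small subsets familiar from robust mean estimation. The lower bound encodes a combinatorial search in a linear system, in the spirit of span programs~\cite{KW93}. It borrows prefix labels from tree codes~\cite{Sch96}, dimension reduction from subspace designs~\cite{GX13}, and a multiplier property of complete Pick kernels~\cite{AM02}. Planting a signal in a Gaussian matrix and bounding likelihood ratios is a standard route to query lower bounds~\cite{SAR18}.

\section*{Paper Organization}
Sections~\ref{sec:not} and~\ref{sec:model} fix the notation and the model. Sections~\ref{sec:alg} and~\ref{sec:conv} give the algorithm and its guarantee. Sections~\ref{sec:inst} and~\ref{sec:lower} give the hard instances and the lower bound. Proofs are collected in Appendix~\ref{app}.

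\section{Notations}\label{sec:not}
We write $[n]=\{1,\dots,n\}$. The symbol $\norm\cdot$ is the Euclidean or operator norm, $\norm\cdot_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Standard basis vectors are $\mathbf e_j$. Functions on a finite set are treated as vectors, and products of functions are pointwise. For matrices $A_i$ and $J\subseteq[n]$, let $A_J=|J|^{-1}\sum_{i\in J}A_i$ and $\bar A=A_{[n]}$. The letters $c,C$ denote positive absolute constants.

\section{Optimization Framework}\label{sec:model}
Let $\cH$ be the set of honest agents, with $|\cH|\ge n-f$ and $1\le f<n/2$. Agent $i$ has cost $C_i(w)=\frac12\norm{X_iw-Y_i}^2$, with Hessian $A_i=X_i^TX_i$. We use the assumptions of~\cite{GV19}, specialized to regression.
\begin{itemize}
\item[\textbf{(A1)}] \textbf{Common solution:} $Y_i=X_iw^*$ for all $i\in\cH$, where $\norm{w^*}\le1$.
\item[\textbf{(A2)}] \textbf{Smoothness:} $A_i\preceq\mu I$ for all $i\in\cH$.
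\item[\textbf{(A3)}] \textbf{Redundancy:} $A_J\succeq\gamma I$ for all $J\subseteq\cH$ with $|J|=n-2f$, where $\gamma>0$.
\end{itemize}
The server knows $n,f,\mu,\gamma$. Set
\[\kappa=\mu/\gamma\ge1,\qquad \beta=\kappa f/n.\]
In a \emph{round}, the server broadcasts any point $w\in\R^d$ and receives a vector $g_i(w)$ from each agent. Honest agents return $\nabla C_i(w)=A_i(w-w^*)$, and faulty agents return anything. Allowing a different point for each agent would save at most a factor $n$ in rounds.

\section{Algorithm: Search in a Shared Krylov Subspace}\label{sec:alg}
The algorithm uses two devices throughout.

\paragraph{Consistent records.} The server keeps the record of each agent consistent with some affine map whose linear part $A_i$ satisfies $0\preceq A_i\preceq\mu I$. If a new report would make this impossible, the server instead records the value of a map consistent with the earlier record. Honest reports are never changed.

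Every finite part of an execution is therefore also an execution against $n$ fixed maps of this form. Since the algorithm is deterministic, it suffices to analyze fixed maps. After querying $0$ once, the server gets all products $A_iv=g_i(v)-g_i(0)$ in one round.

\paragraph{Preconditioning.} Let $\lambda=\gamma+\mu f/n$. Choose a polynomial $p$ of degree $O(\kappa\log2\kappa)$ that is positive on $[0,\mu]$ and satisfies
\begin{equation}\label{eq:p}
\tfrac12\le p(z)^2(z+\lambda)\le1\qquad(0\le z\le\mu).
\end{equation}
Define $D=p(\bar A)$ and $B_i=DA_iD$. For a given $v$, all the vectors $B_iv$ can be obtained in $O(n\kappa\log2\kappa)$ rounds.

\medskip
Set $K=16+12\beta$, $\delta=1/(24K^3)$ and $m=\lceil6\sqrt K\ln K\rceil$. Starting from $w=0$, the server repeats the following phase.
\begin{enumerate}
\item[S1:] Compute $r_i=Dg_i(w)$ and $Q_0=\operatorname{span}\{r_1,\dots,r_n\}$. For $j=0,\dots,m-1$, let $\Pi_j$ be the orthogonal projection onto $Q_j$. Let $Q_{j+1}$ be spanned by $Q_j$, by $\bar BQ_j$, and by the eigenvectors of
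\begin{equation}\label{eq:cov}
\frac1n\sum_{i=1}^nB_i\Pi_jB_i
\end{equation}
with eigenvalue greater than $\delta^2n/f$. Obtain the action of every $B_i$ on $Q_m$.
\item[S2:] Find $\hat z\in Q_m$ minimizing
\[
\operatorname{score}(z)=\min_{\substack{I\subseteq[n]\\|I|=n-f}}\ \max_{\substack{J\subseteq I\\|J|=n-2f}}\ \Big\lVert\frac1{|J|}\sum_{i\in J}(r_i+B_iz)\Big\rVert,
\]
and replace $w$ by $w+D\hat z$.
\end{enumerate}

\subsection{Computational Complexity}
Step S2 uses no communication, but a direct implementation takes time exponential in $n$. As usual for query bounds, we assume exact real arithmetic.

\subsection{Intuition}
The faulty agents change the average Hessian by at most $\mu f/n$. Preconditioning with that average thus reduces the honest condition number to $O(1+\beta)$. A server that knew $\cH$ would then need about $\sqrt{1+\beta}$ Chebyshev steps. Step S1 takes each step for all possible honest sets at once, which multiplies the dimension by $\mathrm{poly}(2+\beta)$. Step S2 uses redundancy to recognize a good point in the resulting subspace.

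\section{Convergence Analysis}\label{sec:conv}
We first record what the preconditioner achieves.
\begin{claim}\label{clm:pre}
A polynomial satisfying~\eqref{eq:p} exists, and $D$ has condition number at most $2\sqrt\kappa$. Moreover, $\bar B\preceq I$, every $B_i$ satisfies $0\preceq B_i\preceq(n/f)I$, and
\[(2/K)I\preceq B_J\preceq3I\qquad\text{for all }J\subseteq\cH\text{ with }|J|=n-2f.\]
\end{claim}
\begin{proof}See Appendix~\ref{app:pre}.\end{proof}

\begin{theorem}\label{thm:upper}
Assume \textbf{(A1)}--\textbf{(A3)} and let $0<\epsilon<1$. For every $f<n/2$ and every $d$, the algorithm reaches $\norm{w-w^*}\le\epsilon$ within
\[
n^2\kappa\log(2\kappa)\log(2\kappa/\epsilon)\cdot\exp\Big(O\big(\sqrt{1+\beta}\,\log^2(2+\beta)\big)\Big)
\]
rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Hard Instances: Hiding One of Many Solutions}\label{sec:inst}
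Let $L$ be a sufficiently large power of two, and put
\[\ell=\log_2L,\qquad M=4^{\lfloor L/200\rfloor}.\]
We write $y\lesssim y'$ if $y\le\ell^Cy'$ for an absolute constant $C$. The notation $o(1)$ refers to $L\to\infty$. Assume $n\ge3f$ and $f\ge L\ell^{17}$. We construct instances with $M$ candidate solutions and $\beta\lesssim L^2$.

\subsection{The Selector}
Candidates are indexed by a set $\cX$. Candidate $x$ has a set $S(x)\subseteq[n]$ of agents that disagree with it, and a unit vector $\Psi(x)$ in a Euclidean space. For $a:\cX\to\R$, define
\[
\snorm a=\Big\lVert\sum_xa(x)\Psi(x)\Big\rVert,\qquad
\pen_i(a)=\min\{\snorm{a'}:\ a'(x)=a(x)\text{ whenever }i\in S(x)\}.
\]
Thus $\pen_i(a)$ is the distance from $\sum_xa(x)\Psi(x)$ to $\operatorname{span}\{\Psi(x):i\notin S(x)\}$. In particular, it is the Euclidean norm of a linear function of $a$. For $R\subseteq[n]$, let
\[\Delta_R(a)=\Big(\frac1f\sum_{i\notin R}\pen_i(a)^2\Big)^{1/2}.\]
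These quantities extend to vector-valued $a$ by summing their squares over coordinates.

\begin{lemma}[Selector]\label{lem:sel}
There are a set $\cX$ of size $M$, sets $S(x)$ of size at most $f$, unit vectors $\Psi(x)$, and unit vectors $b_x\in\R^{L^4}$ such that, for every $a$ and every $R$ with $|R|\le2f$,
\begin{gather}
\max\Big\{\Big|\sum_xa(x)\Big|,\ \norm a,\ \Big\lVert\sum_xa(x)b_x\Big\rVert\Big\}\le4\snorm a,\label{eq:sel1}\\
\snorm a\lesssim L\,\Delta_R(a)+\min\Big\{\norm a,\ \Big\lVert\sum_xa(x)b_x\Big\rVert\Big\}.\label{eq:sel2}
\end{gather}
\end{lemma}
\begin{proof}See Appendices~\ref{app:labels}--\ref{app:sel}.\end{proof}

\subsection{The Regression Data}
We need orthogonal $M\times M$ matrices $(V_x)_{x\in\cX}$ such that
\begin{equation}\label{eq:V}
\frac1M\sum_x\ip{y'}{V_xy}^2\le M^{-1/2}\qquad\text{for all unit vectors }y,y'.
\end{equation}
Write $M=4^j$. Let $P_x$ range over the $4^j$ signed permutations $\mathbf e_z\mapsto(-1)^{\ip{\alpha'}z}\mathbf e_{z\oplus\alpha}$ of $\R^{2^j}$, where $\alpha,\alpha',z\in\{0,1\}^j$. Take $V_x=P_x\otimes I_{2^j}$. The $P_x$ are mutually orthogonal in the Frobenius inner product and have squared norm $2^j$. Viewing $y,y'$ as square matrices, the sum in~\eqref{eq:V} equals $2^j\norm{y'y^T}_F^2\le2^j$, as required.

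Draw $x^*\in\cX$ uniformly. Draw $M\times M$ matrices $U,U'$ with independent $N(0,1/M)$ entries and columns $u_x,u'_x$. Then replace $u'_{x^*}$ by $V_{x^*}u_{x^*}$. Only $x^*$, $U$ and $U'$ are hidden from the server.

The parameter is a pair $w=(a,\nu)$, with $a:\cX\to\R$ and $\nu:\cX\to\R^M$. Write $(V\nu)(x)=V_x\nu(x)$. We identify the parameter space with $\R^{M+M^2}$ through a basis orthonormal for
\[\norm w^2=\snorm a^2+\snorm\nu^2+\snorm{V\nu}^2.\]
Put $\xi(x)=\nu(x)-a(x)u_x$ and $\xi'(x)=V_x\nu(x)-a(x)u'_x$. Agent $i$ has the least-squares cost
\begin{equation}\label{eq:cost}
\begin{split}
2C_i(w)={}&\pen_i(a)^2+\pen_i(\nu)^2+\pen_i(V\nu)^2\\
&+\Big\lVert\sum_xb_x\otimes\xi(x)\Big\rVert^2+\Big\lVert\sum_xb_x\otimes\xi'(x)\Big\rVert^2+\Big(\sum_xa(x)-1\Big)^2.
\end{split}
\end{equation}
This defines $X_i$ and $Y_i$. Let $w^*$ have $a(x^*)=1$ and $\nu(x^*)=u_{x^*}$, with all other values zero. Then $C_i(w^*)=0$ for every $i\notin S(x^*)$. The agents in $S(x^*)$ are the faulty ones. They too report exact gradients of~\eqref{eq:cost}. Their only fault is that $Y_i\ne X_iw^*$.

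\subsection{Intuition}
The second line of~\eqref{eq:cost} tests whether $V_xu_x=u'_x$. One gradient query involves only $O(L^4)$ products with the hidden matrices. These products cannot test a noticeable fraction of the $M$ candidates.

The difficulty is redundancy. An average of many wrong candidates nearly passes the test, because their errors cancel. The penalties must rule out every such average, even after any $2f$ agents are deleted. Inequality~\eqref{eq:sel2} does this with a loss of about $L$, which is only logarithmic in the number of candidates. Squaring that loss gives $\beta\lesssim L^2$.

\section{Lower Bound Analysis}\label{sec:lower}
Call a draw \emph{regular} if $\norm U,\norm{U'}\le3$ and $\norm{V_xu_x-u'_x}\ge1$ for all $x\ne x^*$. Each of $U,U'$ separately has independent Gaussian entries, and $V_xu_x-u'_x\sim N(0,2I/M)$ for $x\neq x^*$. Standard Gaussian tail bounds~\cite{Ver18} show that a draw is regular with probability $1-o(1)$.

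\begin{lemma}\label{lem:cond}
For a regular draw, $\norm{w^*}\le5$ and $A_i\preceq CI$ for all $i$. Moreover, $A_J\succeq\frac{f}{nL^2\ell^C}I$ for every $J\subseteq[n]$ with $|J|=n-2f$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cond}.\end{proof}

\begin{lemma}\label{lem:hide}
An algorithm using at most $M^{1/10}/(5L^4)$ rounds identifies $x^*$ with probability $o(1)$, even if agents report cost values as well as gradients.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hide}.\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c,C,k_0>0$ with the following property. Let $f\le n/3$ and $k=\min\{f,\sqrt\beta\}$, and suppose $k,d\ge k_0$. Consider a randomized algorithm that, on every instance satisfying \textbf{(A1)}--\textbf{(A3)}, outputs a point within $1/50$ of $w^*$ with probability at least $1/2$. In the worst case it uses at least
\[\min\big\{d^{\,c},\ \exp\big(k/(\log k)^C\big)\big\}\]
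rounds. This remains true if \textbf{(A2)} and \textbf{(A3)} hold with $[n]$ in place of $\cH$, and the faulty agents follow the protocol on fixed corrupted responses.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The condition $f\ge\sqrt\beta$ is the same as $\kappa\le nf$. In that range, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a polynomial factor in $n$ and powers of $\log\beta$ in the exponent. Substituting into the two theorems gives the threshold for polynomial round complexity.

\begin{corollary}\label{cor}
Let $n\to\infty$, with $f\le n/3$, $\kappa\le nf$ and unrestricted dimension. Accuracy $1/50$ is achievable in $n^{O(1)}$ rounds if
\[\frac fn\le\frac{(\log n)^2}{\kappa\,(\log\log n)^4}.\]
For a suitable constant $C$, it is not achievable in $n^{O(1)}$ rounds if
\[\frac fn\ge\frac{(\log n)^2(\log\log n)^C}{\kappa}.\]
\end{corollary}

\section{Conclusion}
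The dependence of the fault threshold in~\cite{GV19} on the condition number is inherent to learning from gradients. Redundancy makes the solution identifiable, but finding it costs $\exp(\widetilde\Theta(\sqrt{\kappa f/n}))$ rounds, up to polynomial factors, in the range described above.

Three questions remain open: the exact power of $\log\beta$ in the exponent, whether the server's running time can be made comparable to the number of rounds, and whether the lower bound extends to protocols with arbitrary messages.

\begin{thebibliography}{99}\small
\bibitem{GV19} N. Gupta and N. H. Vaidya. Byzantine fault tolerant distributed linear regression. arXiv:1903.08752, 2019.
\bibitem{GV20} N. Gupta and N. H. Vaidya. Resilience in collaborative optimization: redundant and independent cost functions. arXiv:2003.09675, 2020.
\bibitem{LGV21} S. Liu, N. Gupta and N. H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. PODC, 2021.
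\bibitem{GDH26} R. Gaucher, A. Dieuleveut and H. Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.
\bibitem{All23} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.
\bibitem{JLST21} A. Jambulapati, J. Li, T. Schramm and K. Tian. Robust regression revisited: acceleration and improved estimation rates. NeurIPS, 2021.
\bibitem{ABCS26} D. Adil, J. B{\l}asiok, H. Chen and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
\bibitem{MMST22} Y. Mao, A. Mitra, S. Sundaram and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. Automatica, 2022.
\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
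\bibitem{DEM26} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{CD15} A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. Acta Numerica, 2015.
\bibitem{KW93} M. Karchmer and A. Wigderson. On span programs. Structure in Complexity Theory, 1993.
\bibitem{Sch96} L. J. Schulman. Coding for interactive communication. IEEE Trans. Inform. Theory, 1996.
\bibitem{GX13} V. Guruswami and C. Xing. List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. STOC, 2013.
\bibitem{AM02} J. Agler and J. E. McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. AMS, 2002.
\bibitem{SAR18} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
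\end{thebibliography}

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Proof of Claim~\ref{clm:pre}}\label{app:pre}
Write $(z+\lambda)^{-1/2}=(\mu+\lambda)^{-1/2}(1-u)^{-1/2}$, where $u=(\mu-z)/(\mu+\lambda)\in[0,\kappa/(\kappa+1)]$. The binomial series of $(1-u)^{-1/2}$ has coefficients in $(0,1]$ and sum at least $1$. Truncating it after $O(\kappa\log2\kappa)$ terms loses at most $1/4$. This gives~\eqref{eq:p}.

With $P=\bar A+\lambda I$, we have $\frac12I\preceq DPD\preceq I$. Hence $\bar B\preceq I$ and $\frac1{2(\mu+\lambda)}I\preceq D^2\preceq\frac1\lambda I$. This bounds the condition number of $D$ by $2\sqrt\kappa$, and gives $B_i\preceq(\mu/\lambda)I\preceq(n/f)I$.

Let $J\subseteq\cH$ have size $n-2f$. If $f\le n/3$, then $A_J\preceq3\bar A$. Otherwise $A_J\preceq\mu I\preceq3\lambda I$. In both cases $A_J\preceq3P$. In the other direction, $\lambda=(1+\beta)\gamma$ and \textbf{(A3)} give
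\[P\preceq A_J+(2\mu f/n+\lambda)I\preceq A_J+3\lambda I\preceq(4+3\beta)A_J.\]
Multiplying both inequalities by $D$ on each side finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a phase. Put $z^*=D^{-1}(w^*-w)$ and $B=\frac1n\sum_{i\in\cH}B_i$. Averaging Claim~\ref{clm:pre} over $J$, and using $|\cH|\ge n/2$, gives $K^{-1}I\preceq B\preceq I$. For honest $i$ we have $r_i=-B_iz^*$. Hence $b=Bz^*$ lies in $Q_0$, and $\norm b\le\norm{z^*}$.

\paragraph{Growth of the subspaces.} Since $B_i^2\preceq(n/f)B_i$, the matrix~\eqref{eq:cov} has trace at most $(n/f)\dim Q_j$. Thus $\dim Q_{j+1}\le(2+\delta^{-2})\dim Q_j$, and
\begin{equation}\label{eq:dim}
\dim Q_m\le n\exp(O(\sqrt K\log^2K)).
\end{equation}
Let $v\in Q_j$, and let $u\perp Q_{j+1}$ be a unit vector. Then $\ip u{\bar Bv}=0$, so
\begin{equation}\label{eq:leak}
|\ip u{Bv}|=\Big|\frac1n\sum_{i\notin\cH}\ip{\Pi_jB_iu}v\Big|\le\sqrt{\frac fn}\Big(\frac1n\sum_{i=1}^n\norm{\Pi_jB_iu}^2\Big)^{1/2}\norm v\le\delta\norm v.
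\end{equation}

\paragraph{Approximation of $z^*$.} Let $s=1-K^{-1/2}$ and $Y=((1+s^2)I-B)/(2s)$. The spectrum of $Y$ lies in $[-1,1]$. Put $R_j=s^j\mathsf U_j(Y)$, where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. Then $R_{-1}=0$, $R_0=I$, and
\[
R_{j+1}=2sYR_j-s^2R_{j-1},\qquad\norm{R_j}\le(j+1)s^j,\qquad\sum_{j\ge0}R_j=(I-2sY+s^2I)^{-1}=B^{-1}.
\]
In particular, $\sum_j\norm{R_j}\le K$.

Set $v_{-1}=0$ and $v_0=b$. Let $v_{j+1}$ be the projection of $2sYv_j-s^2v_{j-1}$ onto $Q_{j+1}$. By~\eqref{eq:leak}, this projection adds an error $\varepsilon_{j+1}$ of norm at most $\delta\norm{v_j}$. Solving the recurrence gives $v_j=R_jb+\sum_{l=1}^jR_{j-l}\varepsilon_l$. Therefore $E=\sum_{j\le m}\norm{v_j-R_jb}$ satisfies $E\le K\delta(K\norm b+E)$, and so
\[E\le2K^2\delta\norm b=\norm b/(12K).\]
Also $\sum_{j>m}\norm{R_j}\le K(m+2)s^m\le1/(12K)$. Thus the point $\sum_{j\le m}v_j\in Q_m$ lies within $\norm{z^*}/(6K)$ of $z^*$.

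\paragraph{Selection.} Every set of $n-f$ agents contains $n-2f$ honest agents, and some such set is entirely honest. Claim~\ref{clm:pre} therefore gives
\[K^{-1}\norm{z-z^*}\le\operatorname{score}(z)\le3\norm{z-z^*}.\]
Hence $\norm{\hat z-z^*}\le\norm{z^*}/2$, so each phase halves $\norm{D^{-1}(w^*-w)}$. After $\lceil\log_2(2\sqrt\kappa/\epsilon)\rceil$ phases the Euclidean error is at most $\epsilon$. A phase takes $O((1+\dim Q_m)\,n\kappa\log2\kappa)$ rounds, and~\eqref{eq:dim} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:sel}, Part I: Assigning Agents to Trees}\label{app:labels}
The goal of Parts I--IV is a decomposition $1=\rho+\sum_vg_v$ on $\cX$. The function $\rho$ will have small total mass. Each $g_v$ will have small norm, and will be supported on candidates that particular agents outside $R$ reject.

Put $t=\ell^5$, $N=Lt$ and $\tau=\ell t^2$. Candidates will be vectors $x\in\{\pm1\}^N$, divided into $L$ blocks $x^{(1)},\dots,x^{(L)}$ of length $t$. We use two kinds of rooted trees.
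\begin{itemize}
\item Each block $e\in[L]$ has a \emph{block tree}. It is a complete binary tree of depth $t$, with a path of $\tau$ further vertices attached to each leaf. Candidate $x$ follows the path spelled by $x^{(e)}$ and continues to its end.
\item Each seed $\sigma\in[N\ell]$ has a \emph{hash tree}, which is a complete binary tree of depth $t$. Candidate $x$ follows the path spelled by a $t$-bit hash of $x$, defined in Part II.
\end{itemize}
A \emph{node} is a non-root vertex, and $\one_v(x)$ indicates that $x$ passes through node $v$. There are at most $2^{2t}$ nodes. Each candidate passes through exactly
\[T=L(t+\tau)+N\ell t\le3L\tau\lesssim L\]
of them. Let $s=\lfloor f/T\rfloor$. Since $f\ge L\ell^{17}$, we have $2^{2t}\le e^{s/96}$ for large $L$.

\begin{claim}\label{clm:labels}
Each node $v$ can be given a set $S_v\subseteq[3f]$ of size $s$ so that the following holds. For every $R$ with $|R|\le2f$, one can mark at most $600T$ nodes \emph{open} and at most $1202T$ other nodes \emph{closed}, in such a way that:
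\begin{enumerate}
\item every root-to-leaf path either has only open nodes, or has exactly one closed node and no open node below it;
\item the closed nodes have pairwise disjoint sets $I_v\subseteq S_v\setminus R$, each of size $\lfloor s/3000\rfloor$.
\end{enumerate}
\end{claim}
\begin{proof}
Choose the $S_v$ independently and uniformly. Say that $R'\subseteq[3f]$ \emph{covers} $v$ if $|S_v\setminus R'|<s/12$. If $|R'|\le5f/2$, the mean of $|S_v\setminus R'|$ is at least $s/6$. By the Chernoff bound for sampling without replacement, $R'$ covers $v$ with probability at most $e^{-s/48}$. The probability that some such $R'$ covers $600T$ nodes is at most
\[2^{3f}\big(2^{2t}e^{-s/48}\big)^{600T}\le2^{6sT}e^{-6.25sT}<1.\]
Fix labels for which this does not happen.

Given $R$, start with $R'=R\cap[3f]$. Examine the children of roots and of open nodes, one at a time. If the current $R'$ covers the examined node $v$, mark $v$ open. Otherwise mark it closed, choose $I_v\subseteq S_v\setminus R'$ of the required size, and add $I_v$ to $R'$.

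An open node stays covered as $R'$ grows. So while $|R'|\le5f/2$, there are fewer than $600T$ open nodes. There are at most $T$ roots, so at most $1202T$ nodes have been examined or await examination. Even after the next step, therefore, $|R'|\le2f+1202Ts/3000\le5f/2$. By induction these bounds hold until the process ends.
\end{proof}
We let $S(x)$ be the union of $S_v$ over the nodes through which $x$ passes. Then $|S(x)|\le sT\le f$.

\subsection{Proof of Lemma~\ref{lem:sel}, Part II: Linear Decoding}
Call a subspace $W\subseteq\R^N$ \emph{admissible} if it is spanned by at most $1800L$ vectors, each of which is a sign vector on one block and zero elsewhere. There are at most $(L2^t+1)^{1800L}=2^{O(N)}$ admissible subspaces. Let $h=\lfloor N/(8\ell)\rfloor$.

\begin{claim}\label{clm:dec}
There are sign matrices $G\in\{\pm1\}^{h\times N}$ and $\Gamma_\sigma\in\{\pm1\}^{\ell^3\times N}$, $\sigma\in[N\ell]$, with the following property. For every admissible $W$, at least half of the seeds $\sigma$ have an $N\times N$ matrix $\Lambda^\sigma$ such that:
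\begin{enumerate}
\item $\Lambda^\sigma$ vanishes on $W$, and its columns have norm at most $25$;
\item $x-\Lambda^\sigma x$ is determined by $(Gx,\Gamma_\sigma x)$.
\end{enumerate}
\end{claim}
\begin{proof}
Choose all entries independently and uniformly. We use two standard facts. Let $H$ be a random $h'\times N$ sign matrix, and let $F$ be a fixed $N\times r$ matrix with orthonormal columns.
\begin{itemize}
\item By the Hanson--Wright inequality, $\Pr[\norm{HF}_F^2\le h'r/2]\le2e^{-ch'r}$ \cite[Theorem 6.2.1]{Ver18}.
\item If $h'\ge Cr$, all singular values of $HF$ lie in $[\sqrt{h'}/2,2\sqrt{h'}]$ with probability at least $1-2e^{-ch'}$ \cite[Theorem 4.6.1]{Ver18}.
\end{itemize}

Take $r=\ell^2$. Suppose the restriction of $G$ to $W$ has $r$ singular values below $\sqrt h/4$. Then some orthonormal $r$-frame $F$ in $W$ has $\norm{GF}_F<\sqrt{hr}/4$. The set of $r$-frames in $W$ has a Frobenius net of radius $\sqrt r/(4\sqrt N)$, consisting of frames, of size at most $(1+8\sqrt N)^{1800Lr}=2^{O(N)}$. Since $\norm G\le\sqrt{hN}$, some frame $F'$ in the net has $\norm{GF'}_F<\sqrt{hr}/2$. For fixed $F'$ this has probability $e^{-\Omega(N\ell)}$. By a union bound, we can fix $G$ having fewer than $r$ such singular values on every admissible $W$.

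Fix $W$, and split it orthogonally as $W_1\oplus W_2$. Here $W_2$ is spanned by the right singular vectors with singular value below $\sqrt h/4$. Thus $\dim W_2<r$ and $GW_1\perp GW_2$. Let $\Pi_1x$ minimize $\norm{Gw-Gx}$ over $w\in W_1$. Then $\Pi_1$ is the identity on $W_1$ and zero on $W_2$. Also $\norm{\Pi_1\mathbf e_j}\le4$, because $\norm{G\mathbf e_j}=\sqrt h$.

Call $\sigma$ \emph{good} if
\[
\norm{\Gamma_\sigma w}\ge\tfrac12\ell^{3/2}\norm w\quad(w\in W_2),\qquad
\norm{\Gamma_\sigma(I-\Pi_1)\mathbf e_j}\le10\ell^{3/2}\quad(j\in[N]).
\]
By the second fact, each seed is good with probability at least $0.9$, independently of the others. Fewer than half are good with probability $e^{-\Omega(N\ell)}$. A union bound over $W$ now fixes the $\Gamma_\sigma$.

For a good seed, let $\Pi_2x$ minimize $\norm{\Gamma_\sigma w-\Gamma_\sigma x}$ over $w\in W_2$. Put $\Lambda^\sigma=(I-\Pi_2)(I-\Pi_1)$. This matrix vanishes on $W$, and its columns have norm at most $5+20$. Finally, $x-\Lambda^\sigma x=\Pi_1x+\Pi_2x-\Pi_2\Pi_1x$ depends only on $Gx$ and $\Gamma_\sigma x$.
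\end{proof}

The hash of $x$ for seed $\sigma$ is $\Gamma_\sigma x$, which can be written in $t$ bits.

On $\{\pm1\}^N$, the map $x\mapsto Gx$ takes at most $(2N+1)^h\le2^{N/4}$ values. So it is constant on a set of size at least $2^{3N/4}$. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points. We can therefore greedily choose a set $\cX$ of $M$ sign vectors, all with the same value of $Gx$, at pairwise Hamming distance greater than $N/10$.

\subsection{Proof of Lemma~\ref{lem:sel}, Part III: A Division Identity}
A \emph{feature map} $\phi$ assigns a unit vector in a Hilbert space to each point of a finite set. A vector $\theta$ \emph{represents} the function $g=\ip\theta{\phi(\cdot)}$, and $\norm g_\phi$ is the least norm of a representing vector. Tensor products of representing vectors represent products of functions.

Define the feature map $\phi^\infty=\bigoplus_{j\ge0}2^{-(j+1)/2}\phi^{\otimes j}$. It satisfies
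\begin{equation}\label{eq:mult}
\ip{\phi^\infty(x)}{\phi^\infty(y)}=\frac1{2-\ip{\phi(x)}{\phi(y)}},\qquad
\norm1_{\phi^\infty}\le\sqrt2,\qquad
\norm{gg'}_{\phi^\infty}\le\sqrt2\,\norm g_\phi\norm{g'}_{\phi^\infty}.
\end{equation}
For the last inequality, let $\theta$ represent $g$ and let $(\theta_j)_{j\ge0}$ represent $g'$. Then $\sqrt2\,(0,\theta\otimes\theta_0,\theta\otimes\theta_1,\dots)$ represents $gg'$.

\begin{claim}\label{clm:div}
There is a feature map $\pi$ on $\{\pm1\}^N$ with the following property. For every $y\in\R^N$, there are functions $F\ge0$ and $Z_1,\dots,Z_N$ on $\{\pm1\}^N$ with
\begin{equation}\label{eq:div}
1=F(x)+\sum_{j=1}^N(x_j-y_j)Z_j(x),\qquad\sum_{x\in\cX}F(x)\le2.
\end{equation}
Moreover, for every block $e$, node $v$ of its tree, coordinate $j'$ in that block, and $z\in\R^N$,
\begin{equation}\label{eq:Z}
\Big\lVert\one_v\,x_{j'}\sum_jz_jZ_j\Big\rVert_\pi\lesssim\norm z.
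\end{equation}
\end{claim}
\begin{proof}
\emph{One block.} For $u\in\{\pm1\}^t$, let $\phi_0(u)$ list the $t$ coordinates of $u$ and the indicators of all possible nonempty prefixes, scaled by $1/\sqrt{2t}$. This is a unit vector. Let $\phi=\phi_0^\infty$. By~\eqref{eq:mult}, multiplying by a coordinate or a prefix indicator increases the $\phi$-norm by a factor at most $2\sqrt t$.

If $u,u'$ differ in $r$ places, then $\ip{\phi_0(u)}{\phi_0(u')}\le1-r/t$. Hence
\begin{equation}\label{eq:sep}
0<\ip{\phi(u)}{\phi(u')}\le(1+r/t)^{-1}\le\exp(-r/(2t)).
\end{equation}
Choose $\bar y\in\{\pm1\}^N$ with $\bar y_jy_j\ge0$ for all $j$. Put $\chi_e(u)=1-\ip{\phi(u)}{\phi(\bar y^{(e)})}$, so that $\norm{\chi_e}_\phi\le3$. For a coordinate $j$ in block $e$, define
\[
q_j(u)=\frac{\chi_e(u)}{-\bar y_j-y_j}\cdot\one[\text{$u$ first differs from $\bar y^{(e)}$ at coordinate $j$}].
\]
The denominator has absolute value at least $1$, and the indicator is a prefix indicator. Therefore
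\[
\norm{q_j}_\phi\lesssim1,\qquad q_j(\bar y^{(e)})=0,\qquad\sum_{j\text{ in block }e}(x_j-y_j)q_j(x^{(e)})=\chi_e(x^{(e)}).
\]

\emph{The identity.} Regard $\chi_e$ and $q_j$ as functions of $x$. Define
\[
F=\prod_e(1-\chi_e),\qquad Z_j=\int_0^1q_j\prod_{e'\ne e}(1-p\chi_{e'})\,dp\quad(j\text{ in block }e).
\]
Integrating the derivative of $\prod_e(1-p\chi_e)$ over $p\in[0,1]$ gives the identity in~\eqref{eq:div}. At most one point of $\cX$ is within Hamming distance $N/20$ of $\bar y$. At every other point, \eqref{eq:sep} gives $F\le\exp(-L/40)$. Thus $\sum_{\cX}F\le1+M\exp(-L/40)\le2$.

\emph{The feature map.} For $0<p<1$, let $r=r(p)=\max\{p,1/N\}$ and
\[
\pi_p(x)=\bigotimes_{e=1}^L\big(\sqrt{1-r},\ \sqrt r\,\phi(x^{(e)})\big),\qquad\omega(p)=\frac1{(1+\ln N)\,r(p)}.
\]
The function $\omega$ integrates to $1$. Let $\pi(x)$ be the square-integrable function $p\mapsto\sqrt{\omega(p)}\,\pi_p(x)$. This feature map does not depend on $y$. Combining representing vectors for the individual values of $p$ gives
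\begin{equation}\label{eq:mix}
\Big\lVert\int_0^1H_p\,dp\Big\rVert_\pi^2\le\int_0^1\frac{\norm{H_p}_{\pi_p}^2}{\omega(p)}\,dp.
\end{equation}

\emph{The norm bound.} Fix $p$. In factor $e$ of $\pi_p$, a function represented under $\phi$ by $\theta$ is represented by $(0,\theta/\sqrt r)$. The function $1-p\chi_e$ has the better representative
\[
\zeta_e=\Big(\frac{1-p}{\sqrt{1-r}},\ \frac p{\sqrt r}\,\phi(\bar y^{(e)})\Big),\qquad
\norm{\zeta_e}^2=1+\frac{(p-r)^2}{r(1-r)}\le1+\frac1{N-1}.
\]
So a tensor product of at most $L$ of the $\zeta_e$ has norm at most $2$. The key point is that $(0,\theta/\sqrt r)\perp\zeta_e$ whenever the function represented by $\theta$ vanishes at $\bar y^{(e)}$.

Let $g=\one_vx_{j'}$, which depends only on block $e$. For each block $e'$, let $Q_{e'}=\sum_{j\text{ in block }e'}z_jq_j$. Then $\norm{Q_{e'}}_\phi\lesssim\norm{z^{(e')}}$, and $Q_{e'}$ vanishes at $\bar y^{(e')}$. The function in~\eqref{eq:Z} is $\int_0^1H_p\,dp$, where
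\[
H_p=gQ_e\prod_{e'\ne e}(1-p\chi_{e'})+g(1-p\chi_e)\sum_{e'\ne e}Q_{e'}\prod_{e''\ne e,e'}(1-p\chi_{e''}).
\]
The first term has $\pi_p$-norm $\lesssim\norm z/\sqrt r$. In the second term, $g(1-p\chi_e)$ has norm $\lesssim1/\sqrt r$ in factor $e$. The summands indexed by $e'$ have mutually orthogonal representatives in the other factors, so their sum has norm $\lesssim\norm z/\sqrt r$.

Thus $\norm{H_p}_{\pi_p}\lesssim\norm z/r(p)$. Since $\int_0^1r(p)^{-2}\omega(p)^{-1}dp=(1+\ln N)^2$, inequality~\eqref{eq:mix} proves~\eqref{eq:Z}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sel}, Part IV: Assembly}\label{app:sel}
Choose unit vectors $b_x\in\R^{L^4}$ with $|\ip{b_x}{b_{x'}}|\le1/L$ for $x\ne x'$. Normalized random sign vectors work, since a given pair fails with probability at most $2\exp(-L^2/2)$. Let $\eta(x)$ list $\one_v(x)/\sqrt{N\ell t}$ over all nodes $v$ of the hash trees. Define the feature maps
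\[
\psi(x)=\tfrac12\big(\eta(x),\ \eta(x)\otimes\pi(x),\ \mathbf e_x,\ b_x\big),\qquad\Psi=\psi^\infty.
\]
Only the finite-dimensional span of the $\Psi(x)$ matters. The vector $\Psi(x)$ has components $1/\sqrt2$, $\mathbf e_x/4$ and $b_x/4$. This proves~\eqref{eq:sel1}.

\paragraph{Decomposing the constant function.} Fix $R$ and mark nodes by Claim~\ref{clm:labels}. Every open leaf of a block tree has its own $\tau$ open nodes. So there are at most $600T/\tau\le1800L$ such leaves. Their sign vectors, extended by zeros, span an admissible $W$. Let $\mathcal G$ be the set of seeds supplied by Claim~\ref{clm:dec}, so that $|\mathcal G|\ge N\ell/2$.

Let $u$ be an open leaf in the tree of a seed $\sigma\in\mathcal G$. For all $x\in\cX$ passing through $u$, the vector $x-\Lambda^\sigma x$ has one value $y^u$. (Take $y^u=0$ if there is no such $x$.) Apply Claim~\ref{clm:div} to $y^u$, obtaining $F^u$ and $Z^u_j$. For these $x$,
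\[
1=F^u(x)+\sum_{e=1}^LH^{u,e}(x),\qquad H^{u,e}(x)=\sum_{j'\text{ in block }e}x_{j'}\sum_j\Lambda^\sigma_{jj'}Z^u_j(x).
\]
If the path of $x$ in block tree $e$ is entirely open, then $H^{u,e}(x)=0$, because $\Lambda^\sigma$ vanishes on $W$. Otherwise that path has exactly one closed node. Hence $H^{u,e}=\sum_v\one_vH^{u,e}$, where $v$ ranges over the closed nodes of tree $e$.

In each hash tree, $x$ passes through exactly one node that is either closed or an open leaf. Averaging over $\sigma\in\mathcal G$ therefore gives
\begin{equation}\label{eq:one}
1=\rho+\sum_{v\text{ closed}}g_v\qquad\text{on }\cX.
\end{equation}
Here, with $u$ ranging over the open leaves of the trees of seeds in $\mathcal G$,
\[
\rho=\frac1{|\mathcal G|}\sum_u\one_uF^u,\qquad
g_v=\begin{cases}
|\mathcal G|^{-1}\sum_u\one_u\one_vH^{u,e}&\text{if $v$ is in block tree }e,\\
|\mathcal G|^{-1}\one_v&\text{if $v$ is in the tree of a seed in }\mathcal G,\\
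0&\text{otherwise.}
\end{cases}
\]
We have $\rho\ge0$ and $\norm\rho_1\le1200T/|\mathcal G|\lesssim1$.

We also have $\norm{g_v}_\psi\lesssim1$ for every closed $v$. For a hash node this follows from $\norm{\one_v}_\eta\le\sqrt{N\ell t}$. For a block node, \eqref{eq:Z} and the column bound on $\Lambda^\sigma$ give $\norm{\one_vH^{u,e}}_\pi\lesssim1$. Different leaves $u$ use different coordinates of $\eta$, so
\[\norm{g_v}_{\eta\otimes\pi}^2\lesssim\frac{N\ell t\cdot600T}{|\mathcal G|^2}\lesssim1.\]

\paragraph{Deriving~\eqref{eq:sel2}.} By duality, $\snorm a=\max\{\sum_xa(x)g(x):\norm g_\Psi\le1\}$. Hence~\eqref{eq:mult} gives $\snorm{a'g_v}\lesssim\snorm{a'}$ for every $a'$. If $i\in I_v$, then $g_v$ is supported on $\{x:i\in S(x)\}$. Thus $ag_v=a'g_v$ for every $a'$ in the definition of $\pen_i(a)$, and $\snorm{ag_v}\lesssim\pen_i(a)$.

The sets $I_v$ are disjoint and avoid $R$. By~\eqref{eq:one} and Cauchy--Schwarz,
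\begin{equation}\label{eq:main}
\snorm{a-a\rho}\lesssim\sum_{v\text{ closed}}\min_{i\in I_v}\pen_i(a)
\le\Big(\frac{1202T}{\lfloor s/3000\rfloor}\sum_{i\notin R}\pen_i(a)^2\Big)^{1/2}\lesssim L\Delta_R(a).
\end{equation}
The last step uses $T/s\le2T^2/f$ and $T\lesssim L$. Since $\snorm{a\rho}\le\norm{a\rho}_1\lesssim\norm a$, we obtain $\snorm a\lesssim L\Delta_R(a)+\norm a$.

For the other half of~\eqref{eq:sel2}, let $E=L\Delta_R(a)+\norm{\sum_xa(x)b_x}$. Near-orthogonality of the $b_x$, together with~\eqref{eq:sel1} and~\eqref{eq:main}, gives
\[
\norm{a\rho}\le\Big\lVert\sum_xa(x)\rho(x)b_x\Big\rVert+\frac{\norm{a\rho}_1}{\sqrt L}\lesssim E+\frac{\snorm a}{\sqrt L}.
\]
Two applications of Cauchy--Schwarz give $\norm{a\rho}_1^2\le\norm\rho_1\norm a\norm{a\rho}$. Therefore
\[\snorm a^2\lesssim E^2+\snorm a\,E+\snorm a^2/\sqrt L.\]
The hidden factor is a fixed power of $\log L$, so for large $L$ the last term can be moved to the left. This gives $\snorm a\lesssim E$.\qed

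\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
First, $\norm{w^*}^2=1+2\norm{u_{x^*}}^2\le19$. Write $au$ for the function $x\mapsto a(x)u_x$. Then
\begin{equation}\label{eq:au}
\snorm{au}=\Big\lVert(I\otimes U)\sum_xa(x)\Psi(x)\otimes\mathbf e_x\Big\rVert\le3\norm a\le12\snorm a.
\end{equation}
By the definition of $\pen_i$, this also gives $\pen_i(au)\le12\pen_i(a)$. The same bounds hold for $u'$. Inequalities~\eqref{eq:sel1} and~\eqref{eq:au} show that every linear map in~\eqref{eq:cost} has norm $O(1)$. Thus $A_i\preceq CI$.

Now fix $J$ of size $n-2f$, let $R=[n]\setminus J$, and fix $w=(a,\nu)$. Put
\[E^2=\frac1f\sum_{i\in J}\norm{X_iw}^2.\]
Since $|J|\ge f$, each of the quantities
\[
\Delta_R(a),\quad\Delta_R(\nu),\quad\Delta_R(V\nu),\quad\Big\lVert\sum_xb_x\otimes\xi(x)\Big\rVert,\quad\Big\lVert\sum_xb_x\otimes\xi'(x)\Big\rVert,\quad\Big|\sum_xa(x)\Big|
\]
is at most $E$. Hence $\Delta_R(\xi),\Delta_R(\xi')\le13E$. Applying~\eqref{eq:sel2} to each coordinate and summing squares gives $\snorm\xi,\snorm{\xi'}\lesssim LE$.

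Observe that
\[\xi'(x)-V_x\xi(x)=a(x)(V_xu_x-u'_x).\]
Let $a^\circ$ be $a$ with its value at $x^*$ replaced by zero. By regularity, $\norm{a^\circ}\le\norm\xi+\norm{\xi'}\lesssim LE$. By~\eqref{eq:sel1}, zeroing one value increases $\snorm\cdot$ by a factor at most $5$, so $\pen_i(a^\circ)\le5\pen_i(a)$. A second use of~\eqref{eq:sel2} gives $\snorm{a^\circ}\lesssim LE$.

Next, $|a(x^*)|\le E+4\snorm{a^\circ}$, so $\snorm a\lesssim LE$. Since $\nu=\xi+au$ and $V\nu=\xi'+au'$, inequality~\eqref{eq:au} gives $\norm w\lesssim LE$. Finally $E^2\le(n/f)\,w^TA_Jw$, which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
It suffices to treat deterministic algorithms, by conditioning on their random choices.

\paragraph{Reduction to matrix--vector products.} A \emph{right probe} at $z$ returns $(Uz,U'z)$. A \emph{left probe} returns $(U^Tz,U'^Tz)$. The values and gradients of all costs~\eqref{eq:cost} at one point can be computed from $L^4$ right probes, at the vectors $(a(x)b_x[j])_{x}$, and $2L^4$ left probes, at the resulting residual vectors. We also give the algorithm left probes at both answers to each right probe. In total there are $q\le M^{1/10}$ probes.

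Let $P_{\mathrm r}$ and $P_{\mathrm l}$ be the orthogonal projections onto the spans of the right and left probe vectors. Both have rank at most $q$. The extra probes ensure that
\begin{equation}\label{eq:closed}
(I-P_{\mathrm l})UP_{\mathrm r}=(I-P_{\mathrm l})U'P_{\mathrm r}=0.
\end{equation}
Define the orthogonal projection $\Pi(Z)=Z-(I-P_{\mathrm l})Z(I-P_{\mathrm r})$ on matrices, and apply it to pairs componentwise. The transcript reveals exactly $\zeta=\sqrt M\,\Pi(U,U')$.

\paragraph{The likelihood ratio.} Let $\mathbb P_0$ be the law in which $U,U'$ are independent, with no column replaced. Run the algorithm under this law too, with the same bound on rounds. Let $\mathbb P_x$ be the law given $x^*=x$. The Gaussian vector $\sqrt M(U,U')$ has covariance $I$ under $\mathbb P_0$, and covariance $I+\mathcal C_x$ under $\mathbb P_x$, where
\[\mathcal C_x(Z,Z')=(V_x^TZ'\mathbf e_x\mathbf e_x^T,\ V_xZ\mathbf e_x\mathbf e_x^T).\]
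Put $\Sigma_x=\Pi\mathcal C_x\Pi$.

Split the probes into scalar linear measurements, orthonormalize them in order, and discard redundant ones. Each direction is determined by earlier answers. Along a given transcript, the product of the conditional densities is therefore the joint Gaussian density for those directions held fixed. On transcripts with $\norm{\Sigma_x}<1$ this density is nondegenerate, and the log-likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ is
\begin{equation}\label{eq:lr}
-\tfrac12\ln\det(I+\Sigma_x)+\tfrac12\ip\zeta{\Sigma_x\zeta}-\tfrac12\ip{\Sigma_x\zeta}{(I+\Sigma_x)^{-1}\Sigma_x\zeta}.
\end{equation}
The operator $\Sigma_x$ is block off-diagonal, so its trace is zero. Hence the first term is nonnegative.

To bound the other terms, define
\[\theta_x=\norm{P_{\mathrm r}\mathbf e_x},\qquad\delta_x=\norm{P_{\mathrm l}V_xP_{\mathrm l}}+2\theta_x,\qquad H=P_{\mathrm l}+\theta_x(I-P_{\mathrm l}).\]
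The map $\iota(y)=\Pi(y\mathbf e_x^T)$ satisfies $\iota^*\iota=H^2$. The off-diagonal blocks of $\Sigma_x$ are $\iota V_x\iota^*$ and its adjoint. Consequently
\[\norm{\Sigma_x}=\norm{HV_xH}\le\delta_x.\]
By~\eqref{eq:closed}, applying $\iota^*$ to the two components of $\zeta$ gives $y=\sqrt MP_{\mathrm l}u_x$ and $y'=\sqrt MP_{\mathrm l}u'_x$. Both vectors are fixed by $H$. With $m_x=\norm y^2+\norm{y'}^2$, we get
\[
|\ip\zeta{\Sigma_x\zeta}|=2|\ip{y'}{V_xy}|\le\delta_xm_x,\qquad
\norm{\Sigma_x\zeta}^2=\norm{HV_xy}^2+\norm{HV_x^Ty'}^2\le\delta_x^2m_x.
\]
If $\delta_x\le1/2$, expression~\eqref{eq:lr} is therefore at least $-\delta_xm_x$.

\paragraph{Most candidates remain plausible.} Apply~\eqref{eq:V} to pairs of vectors from an orthonormal basis of the range of $P_{\mathrm l}$. For every transcript, this gives
\[
\frac1M\sum_x\delta_x^2\le\frac{2q^2}{\sqrt M}+\frac{8q}M\le3M^{-0.3}.
\]
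With $\mathbb P_0$-probability $1-o(1)$ we have $\norm U,\norm{U'}\le3$, and then
\[
\frac1M\sum_xm_x=\norm{P_{\mathrm l}U}_F^2+\norm{P_{\mathrm l}U'}_F^2\le18M^{0.1}.
\]
Call $x$ \emph{plausible} if $\delta_x\le M^{-0.14}$ and $m_x\le M^{0.12}$. This is a property of the transcript. By Markov's inequality, on the event above, all but a $21M^{-0.02}$ fraction of the candidates are plausible. For a plausible candidate, the likelihood ratio is at least $\exp(-M^{-0.02})$.

Let $\hat x$ be the algorithm's guess. Then
\[
\frac1M\sum_x\mathbb P_x[\hat x\ne x]\ \ge\ \exp(-M^{-0.02})\;\mathbb E_0\Big[\frac{\#\{x\ne\hat x:\ x\text{ plausible}\}}M\Big]=1-o(1).\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix a sufficiently large constant $C_1\ge17$. Let $L$ be the largest power of two with $L\ell^{C_1}\le k$ and $2^L\le d$. Taking $k_0$ large makes $L$ as large as we need. Then $f\ge L\ell^{17}$ and $M+M^2\le d$, so the construction of Section~\ref{sec:inst} applies.

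Scale all data by a fixed factor so that the upper bound in Lemma~\ref{lem:cond} becomes $A_i\preceq\mu I$. Since $L^2\ell^{2C_1}\le\beta=\mu f/(\gamma n)$, the lower bound in that lemma then gives $A_J\succeq\gamma I$ for every $J\subseteq[n]$ of size $n-2f$. Divide the responses by $5$, so that the solution has norm at most $1$. Pad to dimension $d$ by giving every agent the rows of $\sqrt\mu\,I$ on the extra coordinates, with zero responses. Every regular draw now satisfies \textbf{(A1)}--\textbf{(A3)} in the stronger form stated in the theorem. None of these changes reveals anything about the hidden data.

An output with error at most $1/50$ gives, in the original scale, a pair $(\hat a,\hat\nu)$ within $1/10$ of $w^*$. By~\eqref{eq:sel1}, $\norm{\hat a-\mathbf e_{x^*}}\le2/5$, so the largest entry of $\hat a$ is at $x^*$. The algorithm thus identifies $x^*$ with probability at least $1/2-o(1)$. By Lemma~\ref{lem:hide}, it uses more than
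\[M^{1/10}/(5L^4)\ge2^{L/2000}\]
rounds. By maximality of $L$, either $2^{2L}>d$ or $2L(\ell+1)^{C_1}>k$. These two cases give the two terms of the stated bound.\qed

\end{document}
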